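# NON-ISOLATED SOLUTIONS AND BROKEN REGULARIZATION PATHS UNDER SECOND ORDER SUFFICIENT CONDITIONS IN OPTIMAL CONTROL OF THE OBSTACLE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kunisch and Wachsmuth gave a second order condition which guarantees quadratic growth in optimal control of the obstacle problem. Two examples limit what else can be deduced from it. Both use the Laplacian, a tracking functional and $C^\infty$ data. They exist for every positive control cost and every smooth bounded domain in dimension two or three. In the first, the unique global solution satisfies the condition and is a limit of other local solutions which also satisfy it. In the second, the unique global solution satisfies the condition, but for no constant positive shift parameter is it the limit of a continuous path of local solutions of the regularized problems. The uniform second order condition for these problems also fails along a convergent family of local solutions.

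**Mathematics Subject Classification.** 49K20, 49K40, 49J40, 49M15.

*Keywords and phrases.* Obstacle problem, optimal control, sufficient conditions, isolated solutions, path-following.

## 1. Introduction, setting, regularization

The subject of this paper is the problem

$$\begin{cases}\min\ J(y,u)=\frac12\|y-y_d\|^2+\frac\alpha2\|u-u_d\|^2\\ \text{over } u\in L^2(\Omega),\ y\in H_0^1(\Omega),\ \lambda\in L^2(\Omega)\text{ with}\\ -\Delta y+\lambda=u,\quad y\le\psi,\quad\lambda\ge0,\quad\lambda(y-\psi)=0.\end{cases}\tag{P}$$

Kunisch and Wachsmuth [6] approximate it by the problems

$$\min J(y,u)\quad\text{subject to}\quad-\Delta y+{\max}_c\big(\bar\lambda+c(y-\psi)\big)=u.\tag{P$_c$}$$

Here $c>0$, the shift $\bar\lambda\ge0$ is bounded, and ${\max}_c$ is the $C^1$ function which equals the positive part outside $[-\frac1{2c},\frac1{2c}]$ and is quadratic on this interval.

They prove quadratic growth for (P) under a condition called Assumption 1. Their analysis of the semi-smooth Newton method for (P$_c$) rests on a coercivity condition called Assumption 2. They ask how far the first condition implies the second. Their answer, [6, Theorem 3.19], requires a sign of the *regularized* adjoint states, so it is not a condition on the solution of (P) alone.

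In smooth optimization a second order sufficient condition gives more than growth. Under a constraint qualification it makes the solution isolated (Robinson [9]). Casas and Tröltzsch [2] obtained local uniqueness of stationary points for smooth control problems. For finite-dimensional complementarity constraints, Scholtes [11] obtained regularization paths under additional nondegeneracy conditions. We show that Assumption 1 yields neither isolation nor a continuous path.

The paper is arranged as follows. Section 2 recalls the two assumptions and the results of [6] that we use.

In Section 3 we construct local solutions which all satisfy Assumption 1 and none of which is isolated. Assumption 1 is related to the convexity result of Mignot [8]. Its sign conditions have been relaxed, and given global versions, by Ahmad Ali, Deckelnick and Hinze [1] and by Christof and G. Wachsmuth [4]. The global solutions in both of our examples satisfy the hypotheses of [1, Theorem 3.2] and [4, Theorem 3.3], so our conclusions apply to those conditions as well. The closest earlier counterexamples known to us are of a different kind. Those in [4] are strongly stationary points which are not local solutions, and Christof and Hafemeyer [3] show that some targets admit several global solutions.

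Section 4 concerns the dependence on $c$, which underlies the path-following method of [7] and the error analysis of [10]. We give an example in which every family of local solutions converging to the solution of (P) jumps infinitely often. It also shows that Assumption 1 cannot replace the hypothesis of [6, Theorem 3.19].

Both effects require infinite dimensions. If the discretized control-to-state map has finitely many affine pieces, each piece contains at most one local solution. If the discretized regularized problems are semialgebraic, their global solutions have a selection which is continuous for large $c$.

### Standing assumptions

(i) $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is an arbitrary bounded domain with $C^\infty$ boundary.

(ii) $\alpha>0$ is arbitrary.

We write $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the norms of $L^2$, $L^1$, $L^\infty$, and $B_r$ for the ball of radius $r$ about the origin. The inverse of the Dirichlet Laplacian $-\Delta$ on an open set $E$ is $G_E$, and $G=G_\Omega$. Maximum principles, Hopf's lemma and elliptic estimates are used as in [5].

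## 2. Optimality conditions

### 2.1. The original problem

For a feasible triple $(y^*,u^*,\lambda^*)$ put
$$p^*=\alpha(u^*-u_d),\qquad\mu^*=y_d-y^*+\Delta p^*.$$
For our functional the curvature requirements in [6] hold automatically. The first order system together with Assumption 1 of that paper takes the following form.

**Assumption 1.** *We have $p^*\in H_0^1(\Omega)$, $\lambda^*p^*=0$, $\mu^*\ge0$ and $\langle\mu^*,\psi-y^*\rangle=0$. For some $\tau>0$ we have $p^*\ge0$ on $\{\psi-y^*<\tau\}$.*

The next lemma is the quadratic case of [6, Theorem 2.12]; see also [4, Lemma 3.1].

**Lemma 2.1.** *Under Assumption 1,*
$$J(y,u)\ge J(y^*,u^*)+\tfrac\alpha2\|u-u^*\|^2$$
*for all feasible pairs with $\|u-u^*\|$ small. If $p^*\ge0$ in $\Omega$, this holds for all feasible pairs.*

*Proof.* Expanding the squares gives
$$J(y,u)-J(y^*,u^*)=\tfrac12\|y-y^*\|^2+\tfrac\alpha2\|u-u^*\|^2+(\lambda,p^*)+\langle\mu^*,\psi-y\rangle.\tag{2.1}$$
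The last term is nonnegative. Since $\|y-y^*\|_\infty\le C\|u-u^*\|$ by [6, Lemma 2.2], the function $\lambda$ vanishes outside $\{\psi-y^*<\tau\}$ when $u$ is close to $u^*$. □

### 2.2. The regularized problems

For a state $y$ of (P$_c$) we abbreviate
$$\varepsilon_c=\frac{\bar\lambda}c+\frac1{2c^2},\qquad v=c^2(y-\psi+\varepsilon_c),\qquad V=c\min(v^+,1).$$
The penalty term is then $\lambda=c^{-1}\int_0^v\min(s^+,1)\,ds$. A control $u$ is *stationary* if there are $y,p\in H^2(\Omega)\cap H_0^1(\Omega)$ with
$$-\Delta y+\lambda=u,\qquad-\Delta p+Vp=y_d-y,\qquad p=\alpha(u-u_d).\tag{2.2}$$
Local solutions are stationary. The Newton derivative of (2.2) is
$$(z,h,q)\mapsto\big(-\Delta z+Vz-h,\ -\Delta q+Vq+z+c^3\mathbf 1_{\{0\le v\le1\}}pz,\ \alpha h-q\big).\tag{2.3}$$
The second variation is
$$H(h)=\|z\|^2+\alpha\|h\|^2+c^3\int_{\{0\le v\le1\}}pz^2,\qquad-\Delta z+Vz=h,\quad z\in H_0^1(\Omega).\tag{2.4}$$
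We set $\beta(c,u)=\inf_{\|h\|=1}H(h)$. For a family $(u_c)$ the condition of [6] reads as follows.

**Assumption 2.** $\liminf_{c\to\infty}\beta(c,u_c)>0$.

We use the following results of [6], namely Theorems 3.14, 3.16, 3.17 and Lemma 4.2 there.

**Proposition 2.2.** (i) *Every strict local solution of* (P) *is the $L^2$ limit, as $c\to\infty$, of local solutions of* (P$_c$).

(ii) *Fix $c$, let $u$ be stationary, and suppose that*
$$|\{v=0\}|=|\{v=1\}|=0.\tag{2.5}$$
*If $u$ is a local solution, then $\beta(c,u)\ge0$. If $\beta(c,u)>0$, then $u$ is a strict local solution and* (2.3) *is invertible.*

## 3. Local solutions which are not isolated

### 3.1. Statement and consequences

**Theorem 3.1.** *There are $\psi\in C_c^\infty(\Omega)$, $y_d,u_d\in C^\infty(\bar\Omega)$, and nonzero functions $h_k\to0$ in $W^{1,\infty}(\Omega)$ with disjoint supports, such that the following holds.*

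(i) *Problem* (P) *has a unique global solution $u^*$, which satisfies Assumption 1 with $p^*\ge0$ in $\Omega$. Moreover $p^*>0$ on $\{y^*<\psi\}$, and $\lambda^*,\mu^*$ are smooth and positive a.e. on $\{y^*=\psi\}$.*

(ii) *For every finite $I\subset\mathbb N$ the control $u_I=u^*+\sum_{k\in I}h_k$ satisfies Assumption 1.*

*Thus every $u_I$ is a local solution with quadratic growth, and none is isolated among local solutions.*

**Corollary 3.2.** *For these data and any bounded shift $\bar\lambda\ge0$, the number of local solutions of* (P$_c$) *in any fixed neighborhood of $u^*$ tends to infinity with $c$. For every function $\omega(c)\to0$ there are local solutions $u_c\to u^*$ with $\|u_c-u^*\|\ge\omega(c)$ for all large $c$.*

*Proof.* The first claim follows from Proposition 2.2(i). For the second, choose $c_k\uparrow\infty$ such that, for $c\ge c_k$, we have $\omega(c)\le\|h_k\|/2$ and (P$_c$) has a local solution within $\|h_k\|/2$ of $u^*+h_k$. Use this solution for $c_k\le c<c_{k+1}$. □

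**Remark 3.3.** Write (2.1) at $u^*$ and at $u_I\ne u^*$ and add. This shows that necessarily $(\lambda^*,p_I)<0$, where $p_I$ is the adjoint state of $u_I$. So $p_I$ must be negative somewhere on the contact set of $u^*$, but nonnegative near its own contact set. The construction below achieves this inside a ball, without changing anything outside it.

### 3.2. Construction of a cell

**Lemma 3.4.** *There are a ball $B$, a smooth open set $D\Subset B$, a compact set $K\subset D$ and, for all small $\epsilon\ge0$, functions $z=z_\epsilon$ and $q=q_\epsilon$ in $C^\infty(\bar B)$ with the following properties. Put*
$$\eta=-\Delta z-q,\qquad\sigma=-\Delta q+\epsilon z.$$

(a) *$z=|\nabla z|=q=0$ on $\partial B$, and $q>0$ in $B$ near $\partial B$.*

(b) *$z<0$ on $B\setminus D$ and $z>0$ on $K$.*

(c) *$\eta>0$ and $\sigma>0$ on $\bar B\setminus\bar D$. On $\bar D$ we have $\eta=0$ and $\sigma\le0$, with $\sigma=0$ on $\bar D\setminus K$.*

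(d) *$(z_\epsilon,q_\epsilon)\to(z_0,q_0)$ in $C^\infty(\bar B)$ as $\epsilon\to0$, with equality in a fixed neighborhood of $\partial B$.*

*Proof.* In Steps 1–4 we take $\epsilon=0$.

*Step 1: a shell with a gap.* Choose smooth radial probability densities $\varrho$ and $\varrho_0$, supported in $B_{1/2}$ and in $\{\frac32<|x|<\frac52\}$. The Newtonian potential $f_0$ of $\varrho-\varrho_0$ is radially nonincreasing. It vanishes for $|x|\ge\frac52$ and is positive on $B_{3/2}$.

Round off the edges of the half shell $\{x_1>0,\ 1<|x|<3\}$ to obtain a smooth subdomain $D_0$ containing $\{x_1>0,\ \frac54<|x|<\frac{11}4\}$. By Hopf's lemma there is $\theta>0$ with $G_{D_0}(f_0-3\theta)>0$ in $D_0$.

For small $\delta>0$ let
$$D=(D_0+\delta e_1)\cup(-D_0-\delta e_1)\subset\{1<|x|<4\}.$$
The gap between the two halves makes $B_r\setminus\bar D$ connected for $r\ge4$. We can choose probability densities $\varrho_1\in C_c^\infty(D)$ which tend to $\varrho_0$ in $L^2$ as $\delta\to0$. The Newtonian potential $f_1$ of $\varrho-\varrho_1$ then tends to $f_0$ locally uniformly. Fix $\delta$ so small that
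$$G_D(f_1-2\theta)>0\quad\text{in }D,\tag{3.1}$$
and put $K=\operatorname{supp}\varrho_1$. Since $\varrho-\varrho_1$ has integral zero, $f_1=O(|x|^{1-n})$ at infinity.

*Step 2: a negative far field.* For large $R$ define on $B_R$
$$q=G_{B_R}(\varrho-\varrho_1)-\theta g_R,\qquad g_R=\frac{G_{B_R}\varrho_1}{\max G_{B_R}\varrho_1}.$$
By the maximum principle the first term differs from $f_1$ by $O(R^{1-n})$. Hence $q$ is bounded independently of $R$, and $q\ge f_1-2\theta$ for large $R$.

As $R\to\infty$, the functions $g_R$ converge locally uniformly. The limit is $1$ if $n=2$, and a positive function of exact order $|x|^{-1}$ at infinity if $n=3$. In both cases it dominates $f_1$ at infinity. So there are $R_1>4$ and $\gamma>0$ with $q\le-\gamma$ on $\partial B_{R_1}$ for all large $R$. Outside $B_{R_1}$ the function $q$ is harmonic and $|x|^{-1}$ is subharmonic. Therefore
$$q\le-\gamma R_1\Big(\frac1{|x|}-\frac1R\Big)\qquad\text{for }R_1\le|x|\le R.\tag{3.2}$$

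*Step 3: the state.* Let $E_R=B_R\setminus\bar D$. Define $z=G_Dq$ in $D$ and $z=G_{E_R}q$ in $E_R$. By (3.1), $z>0$ in $D$, and $\nabla z$ is bounded there independently of $R$.

The Green functions of $E_R$ increase to the Green function $\Gamma$ of $\mathbb R^n\setminus\bar D$. For $|x|=R_1$ it satisfies
$$\int_{E_{R_1}}\Gamma(x,\xi)\,d\xi\le C,\qquad\Gamma(x,\xi)\ge C^{-1}|\xi|^{2-n}\quad\text{for }|\xi|\ge2R_1.$$
Thus $G_{E_R}q^+$ stays bounded on $\partial B_{R_1}$. The function $|\xi|^{1-n}$ is not integrable at infinity. So (3.2), monotone convergence and Dini's theorem give
$$\Lambda_R:=-\max_{\partial B_{R_1}}z\to\infty.$$

Let $g$ be harmonic in $E_{R_1}$, with values $0$ on $\partial D$ and $1$ on $\partial B_{R_1}$. Because $E_{R_1}$ is connected, $g\ge C^{-1}\operatorname{dist}(\cdot,D)$. Hence
$$z\le G_{E_{R_1}}|q|-\Lambda_Rg\le(C-C^{-1}\Lambda_R)\operatorname{dist}(\cdot,D)\quad\text{in }E_{R_1}.$$
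Fix $R$ so large that the right side is negative and that, on $\partial D$, the exterior value of $|\nabla z|$ exceeds the interior value. Put $B=B_R$. Then $\eta=-\Delta z-q$ is a positive measure with smooth density on $\partial D$.

By (3.2), $z$ is subharmonic for $R_1<|x|<R$. Consequently $z<0$ in $E_R$ and $\partial_rz>0$ on $\partial B$.

*Step 4: smoothing and boundary conditions.* We now modify $\sigma$ and $\eta$, each time recomputing $q=G_B\sigma$ and $z=G_B(q+\eta)$. Let $d_B=\operatorname{dist}(\cdot,\partial B)$. First multiply $\eta$ by a number slightly below one. Then
$$\min_Kz>0,\qquad\sup_{B\setminus D}z/d_B<0.\tag{3.3}$$
Each of the next three changes can be made arbitrarily small in the norm $\sup|z|/d_B$, and so preserves (3.3).

- Spread $\eta$ smoothly over nearby parallel surfaces outside $\bar D$. The potentials converge uniformly and are harmonic near $\partial B$.
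- Add to both $\eta$ and $\sigma$ a small multiple of a smooth function which vanishes on $\bar D$ and is positive elsewhere in $\bar B$.
- Add $\phi(R^2-|x|^2)$ to $q$. Here $\phi$ is smooth, concave, nondecreasing, zero at $0$ and constant on $[\kappa,\infty)$. Choose $\phi'(0)$ so large that the new $q$ has $\partial_rq<0$ on $\partial B$, and then choose $\kappa$ small. This increases $\sigma$ near $\partial B$ and changes $q$ by at most $\phi'(0)\kappa$.

Now (a)–(c) hold, except for $\nabla z=0$ on $\partial B$. Fix a collar of $\partial B$, disjoint from $\bar D$, on which $|\nabla z|$ is bounded below. Let $\varphi(s)=\exp(-s/(1-s))$ for $0\le s<1$ and $\varphi(s)=0$ for $s\ge1$, so that $-\varphi'\ge\varphi$. For a new small $\kappa>0$ put $\Phi(s)=\int_0^s\varphi(t/\kappa)\,dt$.

Replace $z$ by $z+\Phi(-z)$ in the collar and by $z+\Phi(\kappa)$ elsewhere. For small $\kappa$ the result is smooth, satisfies (b), and has zero gradient on $\partial B$. In the collar, with $\varphi$ evaluated at $-z/\kappa$, the new value of $\eta$ is
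$$(1-\varphi)\eta-\varphi q-\kappa^{-1}\varphi'|\nabla z|^2\ge(1-\varphi)\eta+\varphi\big(\kappa^{-1}|\nabla z|^2-q\big)>0.$$
Elsewhere $\eta$ is unchanged. This defines $z_0,q_0$, with sources $\eta_0,\sigma_0$.

*Step 5: positive $\epsilon$.* Solve
$$-\Delta\hat z-\hat q=\eta_0,\qquad-\Delta\hat q+\epsilon\hat z=\sigma_0$$
in $B$ with zero boundary values. Then $(\hat z,\hat q)\to(z_0,q_0)$ in $C^\infty(\bar B)$ as $\epsilon\to0$. Choose $\zeta\in C_c^\infty(B)$ equal to one on an open neighborhood $O$ of $\bar D$, and put
$$(z_\epsilon,q_\epsilon)=\zeta(\hat z,\hat q)+(1-\zeta)(z_0,q_0).$$
The sources are unchanged in $O$. On $\bar B\setminus O$ they converge uniformly to $\eta_0,\sigma_0$, which have positive minima there. Hence (a)–(d) hold for small $\epsilon$. □

### 3.3. Proof of Theorem 3.1

Let $b\in C^\infty(\mathbb R^n)$ be positive in $D$ and zero elsewhere. Choose $\chi\in C_c^\infty(\{z_0>0\})$ with $0\le\chi\le1$ and $\chi=1$ on $K$. After multiplying $b$ by a large constant we have, for all small $\epsilon$,
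$$b>z_\epsilon\ \text{ in }B,\qquad z_\epsilon>0\ \text{ and }\ b+q_\epsilon>0\ \text{ on }\operatorname{supp}\chi.$$
The function $w_\epsilon=\chi z_\epsilon+(1-\chi)b$ is positive in $D$ and zero elsewhere. Moreover
$$w_\epsilon-z_\epsilon=(1-\chi)(b-z_\epsilon)\ge0,\tag{3.4}$$
with equality in $B$ exactly on $\{\chi=1\}$.

*The data.* Choose small balls $B^k=\xi_k+r_kB$ which converge to a point of $\Omega$ and whose doubles are disjoint and contained in $\Omega$. Put $a_k=e^{-1/r_k}$ and $\epsilon_k=r_k^4/\alpha$. On $B^k$, evaluate the cell functions for $\epsilon=\epsilon_k$ at $(x-\xi_k)/r_k$ and define
$$\psi=a_kr_k^2w,\qquad p^*=\alpha a_kb,\qquad z_k=a_kr_k^2z,\qquad h_k=a_kq,$$
$$\lambda^*=a_k\eta,\qquad\mu^*=\alpha a_kr_k^{-2}\sigma^+.$$
Extend the first four functions by zero.

By (c), $\sigma^+$ is smooth. By (c) and (d), $\eta$ and $\sigma^+$ have nonnegative extensions supported in $2B$, bounded in every $C^m$ uniformly in $\epsilon$. Use these to extend $\lambda^*$ and $\mu^*$. Then add to both a smooth function which vanishes on $\overline{\bigcup_kB^k}$ and is positive elsewhere. Since $a_k$ decays faster than every power of $r_k$, the functions $\psi,p^*,\lambda^*,\mu^*$ are smooth and $h_k\to0$ in $W^{1,\infty}$.

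Set
$$y^*=0,\qquad u^*=\lambda^*,\qquad u_d=u^*-p^*/\alpha,\qquad y_d=\mu^*-\Delta p^*.$$
The functions $\psi$ and $p^*$ are positive exactly on the copies of $D$. The functions $\lambda^*$ and $\mu^*$ vanish there and are positive almost everywhere else. So Assumption 1 holds, and Lemma 2.1 gives (i).

*The other solutions.* For finite $I$ put $y_I=\sum_{k\in I}z_k$ and $p_I=p^*+\alpha\sum_{k\in I}h_k$. By (a), $y_I\in H^2\cap H_0^1$ and $p_I\in H_0^1$. By (3.4), $y_I\le\psi$. Let
$$\lambda_I=u_I+\Delta y_I,\qquad\mu_I=y_d-y_I+\Delta p_I.$$
Outside the closed balls $\bar B^k$, $k\in I$, all quantities agree with those of $u^*$. In such a ball $B^k$,
$$\lambda_I=0,\qquad\mu_I=\alpha a_kr_k^{-2}(\sigma^+-\sigma)\ge0,$$
and the latter function is supported in the copy of $K$. On $\partial B^k$ the distribution $\mu_I$ has the surface density $\alpha|\partial_\nu h_k|$.

Hence $y_I$ is the state of $u_I$, we have $\lambda_Ip_I=0$, and $\mu_I$ is a nonnegative measure carried by $\{y_I=\psi\}$.

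Finally, $b+q$ is positive near $\partial B$ and on $\operatorname{supp}\chi$. Since $I$ is finite, the closure of $\{p_I<0\}$ is a compact subset of $\{y_I<\psi\}$. This provides the number $\tau$ in Assumption 1 and proves (ii). □

## 4. Regularization paths: jumps and degeneracy

### 4.1. Statement and data

**Theorem 4.1.** *There are $\psi,y_d,u_d\in C^\infty(\bar\Omega)$, with $\psi=0$ on $\partial\Omega$, such that $u^*=0$ is the unique global solution of* (P)*. It satisfies Assumption 1 with $p^*\ge0$ in $\Omega$, and its contact set in $\Omega$ is countable.*

*For every constant $\bar\lambda>0$ there are $r,C>0$ and compact intervals $T_k$ with $\min T_k\to\infty$ such that:*

(i) *For large $c$, all stationary controls of* (P$_c$) *with $\|u\|\le r$ satisfy $\|u\|\le C/c$. The global solutions are among them.*

(ii) *There is no continuous map $T_k\ni c\mapsto u_c\in L^2(\Omega)$ such that each $u_c$ is a local solution of* (P$_c$) *with $\|u_c\|\le r$.*

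(iii) *For some $c\in T_k$, problem* (P$_c$) *has more than one global solution.*

(iv) *The infimum of $\beta(c,u)$ over $c\in T_k$ and local solutions with $\|u\|\le r$ is zero. For some $c\in T_k$ there is a stationary control with $\|u\|\le r$ at which* (2.3) *is not injective.*

**Remark 4.2.**

(i) By parts (i) and (iv), some family of local solutions converges to $u^*$ and violates Assumption 2. We do not claim that every such family does.

(ii) Large constant shifts, which [6] uses to obtain $y_c\le\psi$, are included. The other requirements of [6, Theorem 3.19] hold by convexity of $J$, except for the sign condition on the regularized adjoint states. That condition therefore cannot be replaced by the sign conditions of Assumption 1.

(iii) In Theorems 3.1 and 4.1 one can arrange $u_d=0$. Subtract $u_d$ from the controls and $Gu_d$ from the states, the obstacle and the target.

The mechanism is as follows. At one contact point $x_0$ we take $p^*>0$. The shift then forces the state to retreat by $\bar\lambda/c$, which makes the regularized adjoint state negative in a region where $p^*=0$. In that region the obstacle has a sequence of dips. As $c$ grows the state must detach from one dip after another, and the second variation is negative during each detachment.

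Fix $x_0\in\Omega$. Let $(Y,U)$ minimize $\|Y\|^2+\alpha\|U\|^2$ subject to $Y=GU$ and $Y(x_0)=-1$. Then
$$Y=GU,\qquad\alpha U=-G(Y+m_*\delta_{x_0}),\qquad m_*=\|Y\|^2+\alpha\|U\|^2>0.\tag{4.1}$$
Since $U\to-\infty$ at $x_0$, the function $Y$ is strictly subharmonic near $x_0$. It therefore exceeds $-1$ at points arbitrarily close to $x_0$. Choose the origin and $\rho,\gamma>0$ so that $\bar B_{2\rho}\subset\Omega\setminus\{x_0\}$ and
$$U\le-2\gamma,\qquad Y\ge-1+2\gamma\qquad\text{on }\bar B_{2\rho}.\tag{4.2}$$

Take $0\le p^*\in C_c^\infty(\Omega\setminus\bar B_{2\rho})$ with $p^*=1-|x-x_0|^2\ge\frac12$ on a ball $Q_0$ about $x_0$. Put
$$y_d=-\Delta p^*,\qquad u_d=-p^*/\alpha,$$
and
$$\psi_0(x)=(G1)(x)\,|x-x_0|^8e^{-1/|x|}\Big(\sin^2\frac{\pi\rho}{|x|}+\big|x-|x|e_1\big|^2\Big)^4.$$
This function is smooth on $\bar\Omega$ and analytic in $\Omega\setminus\{0\}$. Near $\partial\Omega$ it is comparable to $d=\operatorname{dist}(\cdot,\partial\Omega)$. Its zero set in $\Omega$ is
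$$Z=\{x_0\}\cup Z',\qquad Z'=\{0\}\cup\{x_k:k\ge1\},\qquad x_k=\rho e_1/k.$$
Near $x_k$ it is comparable to $|x-x_k|^8$, and $\Delta\psi_0=O(|x-x_k|^6)$.

Choose balls $Q_k$ of radius $r_k$ about $x_k$ with disjoint closures in $B_{2\rho}\setminus\{0\}$. Let
$$\chi_k(x)=\exp\Big(-\frac{|x-x_k|^2}{r_k^2-|x-x_k|^2}\Big)\ \text{ in }Q_k,\qquad\chi_k=0\ \text{ elsewhere}.$$
We call an obstacle *admissible* if
$$\psi=\psi_0+\sum_{k\ge1}m_k\chi_k,\qquad0<m_k\le2^{-k}/\|\chi_k\|_{C^k}.$$
Every admissible obstacle is smooth. The choice $y^*=u^*=\lambda^*=\mu^*=0$ satisfies Assumption 1, and $u^*$ is the unique global solution by Lemma 2.1. The heights $m_k$ will be fixed at the end.

### 4.2. Asymptotics of stationary points

For these data (2.2) becomes
$$-\Delta y+\lambda=u,\qquad-\alpha\Delta u+y+\mu=0,\qquad\mu=Vp,\quad p=p^*+\alpha u.\tag{4.3}$$
Both $\lambda$ and $V$ vanish outside $\mathcal A=\{v>0\}$. Since $\psi\ge0$, the maximum principle gives
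$$-\varepsilon_c-G|u|\le y\le Gu.\tag{4.4}$$

**Lemma 4.3.** *Consider a sequence of problems with admissible obstacles, parameters $c\to\infty$, and constant shifts converging to $\bar\lambda>0$. Let $u\to0$ in $L^2(\Omega)$ be stationary controls. Then*
$$(cy,cu)\to\bar\lambda(Y,U)$$
*in $L^2(\Omega)^2$ and locally uniformly in $\Omega\setminus Z$.*

*Proof.* Put $t=\|u\|+1/c$. By (4.4),
$$\|y\|_\infty+\|G\lambda\|_\infty\le Ct.$$
Hence $\mathcal A\subset\{\psi_0\le Ct\}$, and this set shrinks to $Z\cup\partial\Omega$.

*Step 1: bounds for $\mu$.* Interior estimates give $|u|\le Ct$ on $\partial Q_0$, so $p>0$ there. In $Q_0$ we have $-\Delta p+Vp=2n-y\ge0$. Thus $\mu_0:=\mu\mathbf 1_{Q_0}\ge0$. Testing (4.3) with a fixed cutoff function at $x_0$ gives $\|\mu_0\|_1\le Ct$.

The remainder is $\mu_1=\mu-\mu_0=\alpha V\mathbf 1_{\Omega\setminus Q_0}u$. The comparison principle for $-\Delta+V\mathbf 1_{\Omega\setminus Q_0}$ yields
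$$G|\mu_1|\le G(|y|+\mu_0),\qquad\|\mu_1\|_1\le\|y\|_1+\|\mu_0\|_1\le Ct,\qquad\alpha u\le G|y|\le Ct.\tag{4.5}$$

*Step 2: $\lambda$ and $\mu_1$ are negligible.* We treat the three parts of $\mathcal A$ in turn.

By (4.4) and (4.5), $y\le Ctd$. So the part of $\mathcal A$ near $\partial\Omega$ lies in $\{d\le C/c\}$, and $\lambda\le C$ there. Its contribution to $\int(\lambda+|\mu_1|)d$ is $O(c^{-2}+t/c)=o(t)$.

Let $\nu$ be a probability measure on $Z'$ which charges each point. The potential $G\nu$ is lower semicontinuous and infinite on the compact set $Z'$. By (4.5),
$$\int(\lambda+|\mu_1|)\,G\nu=\int G(\lambda+|\mu_1|)\,d\nu\le Ct.$$
Hence the part of $\mathcal A$ near $Z'$ also contributes $o(t)$.

Finally, convexity of the penalty gives $\lambda\le V(y-\psi+\varepsilon_c)\le CtV$. Since $-\alpha u=G(y+\mu)$,
$$\tfrac12\int_{Q_0}\lambda\le(\lambda,p)-\alpha(\lambda,u)\le Ct\|\mu\|_1+(G\lambda,y+\mu)\le Ct^2.\tag{4.6}$$

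Altogether $\int(\lambda+|\mu_1|)d=o(t)$. Thus $G\lambda/t$ and $G\mu_1/t$ tend to zero in $L^1$. They also do so uniformly on compact subsets of $\Omega\setminus Z$, near which they are eventually harmonic.

*Step 3: the limit.* The operator $G:L^1\to L^2$ is compact. Along a subsequence, therefore,
$$u/t\to\tilde U\ \text{ in }L^2,\qquad\mu_0/t\rightharpoonup\tilde m\delta_{x_0},\qquad1/(ct)\to\ell,$$
with $\tilde m\ge0$ and $\|\tilde U\|+\ell=1$. By Step 2, $y/t\to\tilde Y=G\tilde U$ in $L^2$, and $\alpha\tilde U=-G(\tilde Y+\tilde m\delta_{x_0})$. Both $y/t$ and $u/t$ converge locally uniformly in $\Omega\setminus Z$. Since $\alpha+G^2$ is injective, (4.1) gives $(\tilde Y,\tilde U)=s(Y,U)$ with $s=\tilde m/m_*$.

Suppose $s>\bar\lambda\ell$. As $Gu/t\to sY$ uniformly, we get $y<-\varepsilon_c$ in a fixed neighborhood of $x_0$. Then $\mu_0=0$ and $s=0$, a contradiction.

For the opposite inequality we use ${\max}_c(a)\ge a$, which gives
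$$Gu+\varepsilon_c\le G\lambda+\psi+\frac\lambda c+\frac1{2c^2}.$$
Average this over the ball of radius $t^{1/4}$ about $x_0$. By (4.6) and Step 2, the first three terms on the right contribute $O(t^{7/4})+o(t)$, $O(t^2)$ and $O(t^{3-n/4})$. Dividing by $t$ we obtain $-s+\bar\lambda\ell\le0$.

Hence $s=\bar\lambda\ell$, and the normalization forces $\ell>0$. So $(cy,cu)\to\bar\lambda(Y,U)$, and the limit does not depend on the subsequence. □

**Lemma 4.4.** *For admissible obstacles and constant shifts,* (2.5) *holds at every stationary control for which $\|u\|+\varepsilon_c$ is sufficiently small.*

*Proof.* We may assume $\varepsilon_c<\alpha/2$ and, by (4.4), that $\{v\ge0\}\cap\operatorname{supp}p^*\subset Q_0$. Let $i\in\{0,1\}$. Almost everywhere on $\{v=i\}$ we have $\Delta y=\Delta\psi$, hence $u=\frac i{2c}-\Delta\psi$. Since $u\in H^2$, also $\Delta u=-\Delta^2\psi$ almost everywhere on this set. Then (4.3) gives $\Xi[\psi]+icp^*=0$ there, where
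$$\Xi[\psi]=\alpha\Delta^2\psi+\psi-\varepsilon_c+i\Big(\frac1{c^2}+\frac\alpha2-\alpha c\Delta\psi\Big).$$

Neither $\Xi[\psi_0]$ nor $\Xi[\psi_0]+icp^*$ vanishes at $x_0$. The first is analytic in the connected set $\Omega\setminus\{0\}$ and the second is analytic in $Q_0$. So their zero sets in these regions are null.

In $Q_k$, $k\ge1$, the function $\Xi[\psi]$ is analytic. If it vanished identically, all derivatives of $\Xi[\psi_0]$ would vanish on $\partial Q_k$, which is impossible. □

### 4.3. A level which local solutions cannot cross

Let $C_G$ be the norm of $G:L^2\to L^\infty$. Fix $\theta>0$ with
$$C_G\theta\le\tfrac12,\qquad2C_G\theta\max_{\bar B_{2\rho}}|U|<\gamma.$$
Put $\Lambda=4(1+\|Y\|_\infty)$ and $\Theta_k(c,u)=\|V\|_{L^2(Q_k)}$. The function $\Theta_k$ is continuous in $(c,u)$.

**Lemma 4.5.** *For each $k\ge1$ there is $C_k\ge k$ with the following property. Let $\psi$ be admissible, $\bar\lambda\in[1/k,k]$ and $c\ge C_k$, and let $u$ be stationary with $\|u\|\le k/c$.*

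(a) *If $cm_k\le\gamma\bar\lambda$, then $\Theta_k>\theta$.*

(b) *If $cm_k\ge\Lambda\bar\lambda$, then $\Theta_k=0$.*

(c) *If $\Theta_k=\theta$, then $u$ is not a local solution.*

*Proof.* Fix $k$. It suffices to prove the claims eventually along any sequence as in Lemma 4.3. Constants may depend on $k$. From $\psi_0\le C/c$ on $\mathcal A$ we get
$$\mathcal A\cap Q_k\subset\{|x-x_k|\le Cc^{-1/8}\}.\tag{4.7}$$
On this set $\psi\ge m_k/2$, whereas $c(y+\varepsilon_c)\le\bar\lambda(\|Y\|_\infty+1)+o(1)$ by (4.4). This proves (b).

From now on suppose $\Theta_k\le\theta$. In $Q_k$ we have $p=\alpha u$. By (4.3) and Lemma 4.3,
$$cu+G_{Q_k}(Vcu)\to\bar\lambda U\quad\text{uniformly on }Q_k.$$
The choice of $\theta$ and (4.2) give, for large $c$,
$$u\le-\gamma\bar\lambda/c\quad\text{on }Q_k.\tag{4.8}$$

We claim that
$$s:=\max_{\bar Q_k}\min(v^+,1)\to0.\tag{4.9}$$
Otherwise $s\ge s_0>0$ along a subsequence. Let $\xi$ be a maximum point of $v$ in $\bar Q_k$. It lies in the ball in (4.7). Since $\Delta\chi_k\le0$ near $x_k$, on the double of that ball we have
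$$-\Delta v=c^2(u-\lambda+\Delta\psi)\le c^2\Delta\psi_0\le Cc^{5/4}.$$
Hence the mean of the nonnegative function $v(\xi)-v$ over the ball of radius $\kappa c^{-5/8}$ about $\xi$ is at most $C\kappa^2$. For a small fixed $\kappa$ it follows that $v\ge s_0/2$ on half of this ball. Then
$$\Theta_k^2\ge C^{-1}c^{2-5n/8}\to\infty,$$
because $n\le3$. This contradiction proves (4.9).

By (4.9), $c\lambda\le s^2/2\to0$ on $Q_k$. Hence $cy\to\bar\lambda Y$ uniformly on $Q_k$. Under the hypothesis of (a), inequality (4.2) now gives
$$v(x_k)\ge c\big(\gamma\bar\lambda-o(1)\big)\to\infty.$$
This contradicts (4.9) and proves (a).

For (c), note that $\theta^2=\Theta_k^2\le c^2s^2|\mathcal A\cap Q_k|$ and that $v<1$ on $Q_k$. Fix $z\in C_c^\infty(Q_k)$ equal to one near $x_k$. Then $h=-\Delta z+Vz$ is bounded in $L^2$. By (2.4), (4.7) and (4.8),
$$H(h)\le C-\alpha\gamma\bar\lambda c^2|\mathcal A\cap Q_k|\le C-\frac{\alpha\gamma\bar\lambda\theta^2}{s^2}\to-\infty.$$
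Lemma 4.4 and Proposition 2.2(ii) show that $u$ is not a local solution. □

### 4.4. Proof of Theorem 4.1

The numbers $C_k$ do not depend on the heights. We may therefore fix an admissible obstacle with $m_k\le\gamma/(kC_k)$ for all $k$. Given $\bar\lambda>0$, put
$$T_k=\big[\gamma\bar\lambda/m_k,\ \Lambda\bar\lambda/m_k\big].$$
Then $\min T_k\ge C_k$ for $k\ge1/\bar\lambda$. We discard finitely many $k$ whenever necessary.

(i) Take $C=\bar\lambda\|U\|+1$. If no $r$ had the stated property, there would be stationary controls $u\to0$ with $c\to\infty$ and $\|cu\|>C$. This contradicts Lemma 4.3.

For feasible pairs of (P$_c$),
$$J(y,u)-J(0,0)=\tfrac12\|y\|^2+\tfrac\alpha2\|u\|^2+(\lambda,p^*)\ge\tfrac\alpha2\|u\|^2.$$
For $u=0$ the left side tends to zero by (4.4). Hence global solutions tend to zero.

(ii) For large $k$, part (i) makes Lemma 4.5 applicable to all stationary controls with $c\in T_k$ and $\|u\|\le r$. Along a continuous selection, $\Theta_k$ would exceed $\theta$ at the left endpoint and vanish at the right endpoint. It would take the value $\theta$ in between, contrary to Lemma 4.5(c).

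(iii) Let $\Sigma$ be the set of pairs $(c,u)$ with $c\in T_k$, $u$ stationary and $\|u\|\le r$. It is compact by (2.2) and elliptic regularity. The pairs in which $u$ is a global solution form a closed subset. If the global solution were unique for each $c\in T_k$, this subset would be the graph of a continuous map, contrary to (ii).

(iv) For large $k$, every point of $\Sigma$ satisfies $\|u\|<r$ and, by Lemma 4.4, condition (2.5). The function $v$ depends continuously on $(c,u)$ in $C(\bar\Omega)$. So $\mathbf 1_{\{0\le v\le1\}}$ is continuous on $\Sigma$ with values in $L^2$, and $\beta$ is continuous on $\Sigma$.

By (2.5), the sets $\{|v-i|\le\delta\}$, $i=0,1$, have measure tending to zero with $\delta$. Hence, at each point of $\Sigma$, the system (2.2) is strictly differentiable in $(y,u,p)$, uniformly as $c$ tends to its base value, with derivative (2.3). Where $\beta>0$ this derivative is invertible. The implicit function theorem then shows that the projection
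$$\Sigma^+=\{(c,u)\in\Sigma:\beta(c,u)>0\}\to T_k$$
is a local homeomorphism. All points of $\Sigma^+$ are local solutions.

Suppose that $\beta\ge\beta_0>0$ at all local solutions in $\Sigma$. Then $\Sigma^+=\{\beta\ge\beta_0\}$ is compact. It contains the global solutions, so it projects onto $T_k$. The projection is therefore a covering of an interval and has a continuous section. This contradicts (ii).

Since $\beta\ge0$ at local solutions, the infimum is zero. By compactness, $\beta=0$ at some point of $\Sigma$. There the form $H$ is represented by the sum of $\alpha$ times the identity and a compact operator, so this operator has a null vector $h\ne0$. With $z$ as in (2.4), the triple $(z,h,\alpha h)$ lies in the kernel of (2.3). □
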